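# Minimax Estimation of Individualized Decision Rules Based on the Optimized Covariate-Dependent Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized decision rule (IDR) assigns treatments according to patients' covariates. To protect each patient against adverse outcomes, Qi, Cui, Liu and Pang [18] proposed to rank IDRs by an optimized covariate-dependent equivalent (IDR-CDE), which includes the average individualized conditional value-at-risk (CVaR). The criterion contains a maximization over an allocation function of the covariates, and existing root-$n$ guarantees for its CVaR version require this function to be learned at the rate $n^{-1/4}$. We determine the best possible rate exponent. Suppose that the optimal allocation has Hölder smoothness $s$ in $p$ covariates, and that the conditional expected utility has smoothness $\nu\ge1$ in the allocation. For every risk-averse two-piece linear utility, the minimax error for the IDR-CDE and the minimax regret over linear IDRs are both $n^{-\min(1/2,\,\varrho)+o(1)}$, where
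$$\varrho=\min\left\{\frac{\nu s}{p+2s\min(\nu-1,1)},\ \frac{2s}{p}\right\}.$$
For the CVaR, the root-$n$ threshold is thus $s=p/2$ when the outcome density is merely bounded, and it falls continuously to $s=p/4$ when the density is Lipschitz in the outcome. The upper bound holds for every finite utility, finite action space and Vapnik–Chervonenkis class of rules. For $\nu>2$ it is attained by a multilevel algorithm that adapts to $s$ and $\nu$. In almost linear time, this algorithm reduces the joint optimization over allocations and rules to one weighted classification problem.

**Key words.** Precision medicine, individualized decision making, optimized covariate-dependent equivalent, conditional value-at-risk, minimax regret, multilevel methods

**AMS subject classifications.** 62C20, 62G05, 62P10, 90C15

## 1. Introduction

Patients who receive the same treatment can fare very differently, and precision medicine seeks rules that choose a treatment from each patient's own characteristics. A rule with a good average outcome may still expose some patients to serious risk. Criteria that account for individual risk are available, as are algorithms for optimizing their sample versions. This paper asks how much data such criteria require.

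### 1.1. Estimating optimal IDRs: the covariate-dependent equivalent approach

We observe $n$ independent copies of $(X,A,Z)$. Here $X\in\mathcal X$ is a covariate vector, $A$ is an action drawn from a finite set $\mathcal A$ with known probabilities $\pi(a|X)$, and $Z$ is an outcome whose larger values are preferred. An IDR is a measurable map $d:\mathcal X\to\mathcal A$. Maximizing the expected outcome is a weighted classification problem [25]. Over a class of rules of Vapnik–Chervonenkis (VC) dimension $V$, it has regret $O(\sqrt{V/n})$ without any smoothness assumption [13].

Let $u$ be a concave nondecreasing utility with $u(0)=0$ and $1\in\partial u(0)$. The optimized certainty equivalent (OCE) of Ben-Tal and Teboulle [2] is $\mathcal O_u(Z)=\sup_{t}\{t+\mathbb E\,u(Z-t)\}$. Qi, Cui, Liu and Pang [18] replaced the scalar $t$ by an allocation $\alpha(X)$ and defined the IDR-CDE
$$\mathcal O^d\triangleq\sup_{\alpha\in\mathcal F}\mathbb E\left[\{\alpha(X)+u(Z-\alpha(X))\}\frac{\mathbb I(A=d(X))}{\pi(A|X)}\right].$$
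When $\mathcal F$ is decomposable, as is the space of bounded measurable functions, they showed [18, Subsection 2.3] that
$$\mathcal O^d=\mathbb E\big[\mathcal O_u(Z\mid X,A=d(X))\big].\tag{1.1}$$
This is the version that controls the risk of each individual, and it is our target.

For computation, [18] restricts $\alpha$ to affine functions, which in general gives only a lower bound on (1.1). That paper suggests that its estimators may converge at the root-$n$ rate, and it leaves the influence of the allocation and of the utility open. The individualized CVaR is discussed further in [19].

Later work has mainly substituted estimates for the unknown functions. Fang, Chen and Liu [9] bound the regret through the error of an estimated conditional distribution. Kallus and Oprescu [12] and Dorn, Guo and Kallus [8] exploit the fact that an error in the allocation enters only quadratically. Wang, Ren, Zhan and Zhou [23] obtain root-$n$ regret for a closely related distributionally robust criterion when its dual functions are learned faster than $n^{-1/4}$. For an $s$-smooth allocation, such arguments leave an error of order $n^{-2s/(2s+p)}$, so they require $s>p/2$. To our knowledge, it was not known whether this requirement comes from the problem or from the methods.

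### 1.2. Estimation of nonlinear functionals

An average can often be estimated more accurately than the functions inside it. Higher-order influence functions [20, 15] reach the root-$n$ rate at $s>p/4$ for functionals such as the expected conditional variance, which corresponds to a quadratic utility. Recent extensions treat implicitly defined finite-dimensional parameters [24], smooth likelihoods [3], smooth functionals of a regression [10], and smooth functionals on Banach spaces [6]. In Gaussian white noise, a threshold of the same form as the middle line of (2.2) below is known for smooth functionals on a Hilbert space [11, 16].

The CVaR presents a different difficulty. Its optimal allocation solves a discontinuous moment equation. Moreover, the coefficients of a higher-order expansion are the conditional density and its derivatives at an unknown quantile, and these may vary arbitrarily with the covariates.

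We borrow several ideas. Polynomials are estimated without bias from independent subsamples, as in [16, 17]. The coarse-to-fine iteration resembles cascadic multigrid [4], and adaptation uses soft thresholding [7]. The lower bounds use priors with matching moments [14, 5]. Aronow and Lopatto [1] recently used such priors, with the same order $\sqrt{\log n}$ of matching, to show that a rough covariate density slows down variance estimation. In one of our constructions the outcome density plays that role.

### 1.3. Contributions and organization

Our contributions are in two directions: statistical limits and algorithms. Section 2 states the minimax exponent for all $s>0$ and $\nu\ge1$ and illustrates it by examples. Section 3 shows that empirical maximization over a suitable set of allocations attains this exponent when $\nu\le2$. For $\nu>2$ it introduces a multilevel algorithm, which is analyzed in Section 4. The algorithm estimates the value reached by a Newton iteration on the *population* problem, at resolutions where the iterates themselves cannot be estimated accurately. Section 5 proves the lower bounds.

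## 2. The Minimax Problem for the IDR-CDE

### 2.1. Definition of the model

Throughout, $\mathcal X=[0,1]^p$, $|Z|\le1$, and $u$ is finite on $\mathbb R$. With $u'_+$ the right derivative of $u$, put
$$\ell(t,z)\triangleq t+u(z-t),\qquad \psi(t,z)\triangleq1-u'_+(z-t).$$
Both functions are bounded on bounded sets, and $\psi(\cdot,z)$ is the nonincreasing left derivative of $\ell(\cdot,z)$. Define
$$M_a(t|x)\triangleq\mathbb E[\ell(t,Z)\mid X=x,A=a],\qquad g_a(t|x)\triangleq\mathbb E[\psi(t,Z)\mid X=x,A=a].$$
Then $g_a$ is the left derivative of $M_a$. The conditional OCE is $o_a(x)\triangleq\max_tM_a(t|x)\in[-1,1]$, and $\mathcal O^d=\mathbb E\,o_{d(X)}(X)$.

For $\beta>0$ and $k=\lceil\beta\rceil-1$, the $C^\beta$ norm is the maximum of the supremum norms of all derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$.

**Definition 2.1.** Fix $\Lambda\ge1$. The model $\mathcal P(s,\nu)$ consists of the distributions that satisfy the following conditions for all $x$ and $a$.

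* **(A1)** $X$ has a density $f_0$ with values in $[1/\Lambda,\Lambda]$, and $\pi(a|x)\ge1/\Lambda$.
* **(A2)** $M_a(\cdot|x)$ has a maximizer $\alpha_a(x)\in[-1,1]$, and $\|\alpha_a\|_{C^s}\le\Lambda$.
* **(A3)** On the interval $|t-\alpha_a(x)|\le1/\Lambda$, the function $M_a(\cdot|x)$ has $C^\nu$ norm at most $\Lambda$, and $M_a(t|x)+t^2/(2\Lambda)$ is concave.

Only the optimal allocation is required to be smooth in $x$. The functions $f_0$, $\pi$ and $o_a$ may be discontinuous.

A class $\mathcal D$ of IDRs has *dimension at most* $V\ge1$ if, for each $a$, the sets $\{x:d(x)=a\}$ with $d\in\mathcal D$ have VC dimension at most $V$. Linear rules with two actions have dimension at most $p+1$. Suprema over $\mathcal D$ are assumed to be measurable. The regret of $d\in\mathcal D$ is $\mathrm{Reg}(d)\triangleq\sup_{d'\in\mathcal D}\mathcal O^{d'}-\mathcal O^d$.

Constants $C,c>0$ may change between lines. They depend only on $p,s,\nu,\Lambda,u,|\mathcal A|$ and the integer $J$ introduced below. All $o(1)$ terms are uniform over the model, and $n$ is taken sufficiently large.

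### 2.2. The minimax exponent

Define
$$\varrho\triangleq\begin{cases}\dfrac{\nu s}{p+2(\nu-1)s},&1\le\nu\le2,\\[2mm] \min\left\{\dfrac{\nu s}{p+2s},\dfrac{2s}{p}\right\},&\nu\ge2.\end{cases}\tag{2.1}$$
Then $\varrho>1/2$ exactly when $s>s_*$, where
$$s_*\triangleq\begin{cases}p/2,&1\le\nu\le2,\\ p/(2\nu-2),&2\le\nu\le3,\\ p/4,&\nu\ge3.\end{cases}\tag{2.2}$$

**Theorem 2.2.** *For every finite utility $u$, $s>0$ and $\nu\ge1$, there are estimators $\widehat{\mathcal O}^d$ such that, for every class $\mathcal D$ of dimension at most $V$,*
$$\sup_{\mathcal P(s,\nu)}\mathbb E\sup_{d\in\mathcal D}\big|\widehat{\mathcal O}^d-\mathcal O^d\big|\le C\sqrt{V/n}+n^{-\varrho+o(1)}.\tag{2.3}$$
*Any maximizer of $\widehat{\mathcal O}^d$ over $\mathcal D$ has expected regret at most twice this bound. If $\nu>2$, the following statements also hold.*

*(a) The estimators have the weighted form (3.1) below. They use only $u$, $\pi$ and an integer $J\ge\max(s,\nu)$. Their scores are computed with $n^{1+o(1)}$ arithmetic operations and evaluations of $u$ and $u'_+$.*

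*(b) Let $s>s_*$ and let $V$ be fixed. Uniformly in $d\in\mathcal D$, the estimator $\widehat{\mathcal O}^d$ is within $o_P(n^{-1/2})$ of the estimator (3.1) that uses the true allocations. In particular, $\sqrt n(\widehat{\mathcal O}^d-\mathcal O^d)$ is asymptotically centered normal, with the variance of $\ell(\alpha_A(X),Z)\,\mathbb I(A=d(X))/\pi(A|X)$.*

The lower bound concerns the utilities used in the computations of [18]:
$$u(t)=\xi_1\max(0,t)-\xi_2\max(0,-t),\qquad0\le\xi_1<1<\xi_2.\tag{2.4}$$

**Theorem 2.3.** *Let $u$ be given by (2.4), let $\mathcal A=\{-1,1\}$, and let $\Lambda$ be sufficiently large in terms of $(p,s,\nu,u)$. Let $\mathcal D$ be a fixed class of finite dimension that contains both constant rules, and write $\mathcal O^1$ for the IDR-CDE of the rule $d\equiv1$. Then*
$$\inf_{\widehat T}\sup_{\mathcal P(s,\nu)}\mathbb E\,|\widehat T-\mathcal O^1|\qquad\text{and}\qquad\inf_{\widehat d\in\mathcal D}\sup_{\mathcal P(s,\nu)}\mathbb E\,\mathrm{Reg}(\widehat d\,)$$
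*are both at least $c\big(n^{-1/2}+n^{-\varrho}e^{-C\sqrt{\log n}}\big)$, where the infima are over all procedures based on the sample. This remains true if $X$ is known to be uniform and $\pi\equiv1/2$.*

Together the two theorems give the following result.

**Corollary 2.4.** *In the setting of Theorem 2.3, both minimax risks equal $n^{-\min(1/2,\varrho)+o(1)}$. They are of exact order $n^{-1/2}$ if $s>s_*$, and they are larger by a power of $n$ if $s<s_*$.*

### 2.3. Illustrative examples

**Example 2.5** (Piecewise linear utility). For (2.4), put $\xi\triangleq\xi_2-\xi_1$ and $\gamma\triangleq(1-\xi_1)/\xi$. If $F$ is the conditional distribution function of $Z$, then
$$M_a(t|x)=M_a(0|x)+\xi\int_0^t\{\gamma-F(z|x,a)\}\,dz.\tag{2.5}$$
Thus $\alpha_a$ is the conditional $\gamma$-quantile, and $\xi_1=0$ gives the CVaR. The case $\nu=1$ allows atoms. The case $\nu=2$ asks for a density bounded above and below near the quantile, and $\nu>2$ asks in addition that this density be $C^{\nu-2}$ in $z$.

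For instance, take $p=10$ and $s=3$. The minimax regret is $n^{-3/10+o(1)}$ if atoms are allowed, $n^{-3/8+o(1)}$ for bounded densities, and of order $n^{-1/2}$ for Lipschitz densities. $\Box$

**Example 2.6** (Smooth utilities). Suppose that $u$ is infinitely differentiable with $u''<0$ on $[-3,3]$. This covers $1-e^{-t}$ and a quadratic truncated beyond that interval. Then (A3) holds for every $\nu$ and every outcome distribution, with $\Lambda$ depending on $(u,\nu)$. The choice $\nu=2+4s/p$ gives $\varrho=2s/p$ in (2.3). We make no lower bound claim for these utilities. $\Box$

**Example 2.7** (Sensitivity analysis). In the marginal sensitivity model with parameter $\lambda>1$, the sharp lower bound on the mean outcome under action $1$ is
$$\mathbb E[Z\,\mathbb I(A=1)]+\mathbb E[\pi(-1|X)\,o_1(X)],$$
with $(\xi_1,\xi_2)=(1/\lambda,\lambda)$; see [8]. The first term is estimable at the root-$n$ rate. By Theorem 2.3, the bound itself is therefore not estimable at that rate when $s<s_*$, even if $\pi\equiv1/2$ is known. $\Box$

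## 3. The Empirical IDR Optimization Problem

We reserve the first $n'\ge n/2$ observations for evaluation. The others are used to attach a *score* $Y_i$ to each reserved observation, and we set
$$\widehat{\mathcal O}^d\triangleq\frac1{n'}\sum_{i=1}^{n'}Y_i\,\frac{\mathbb I(A_i=d(X_i))}{\pi(A_i|X_i)},\quad\text{truncated to }[-2,2].\tag{3.1}$$
The ideal scores are $Y_i^*\triangleq\ell(\alpha_{A_i}(X_i),Z_i)$. Our scores do not depend on $d$. Maximizing (3.1) is therefore the same kind of problem as maximizing an empirical expected outcome, and methods such as those of [26] apply to it.

In this section and the next we fix an action $a$ and drop it from $M_a,g_a,\alpha_a,o_a$. We write $\mu(dx)\triangleq\pi(a|x)f_0(x)\,dx$, whose density lies in $[\Lambda^{-2},\Lambda]$. The following maximal inequality is used several times.

**Lemma 3.1.** *Let $\mathcal S$ be a class of sets of VC dimension at most $V$. Let $\mu_1,\dots,\mu_k$ be independent random signed measures, with total variation norms $\|\mu_j\|$. Then*
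$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_j\{\mu_j(S)-\mathbb E\mu_j(S)\}\Big|\le C\sqrt V\Big(\sum_j\mathbb E\|\mu_j\|^2\Big)^{1/2}.$$

*Proof.* By symmetrization it suffices to bound $\sum_j\epsilon_j\mu_j(S)$ for independent random signs $\epsilon_j$. Given the measures, this process is sub-Gaussian for a metric whose square satisfies
$$\sum_j\{\mu_j(S)-\mu_j(S')\}^2\le\vartheta(S\triangle S'),\qquad\vartheta\triangleq\sum_j\|\mu_j\|\,|\mu_j|.$$
The measure $\vartheta$ has total mass $D^2=\sum_j\|\mu_j\|^2$. For $t\in(0,1)$, the indicators of $\mathcal S$ are covered by $(C/t)^{CV}$ balls of radius $tD$ in $L^2(\vartheta)$ [22, Theorem 2.6.4]. Dudley's entropy bound [22, Corollary 2.2.8] gives the conditional bound $C\sqrt V D$. Jensen's inequality finishes the proof. $\Box$

Applied to point masses, the lemma shows that (3.1) with the ideal scores has expected uniform error at most $C\sqrt{V/n}$.

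### 3.1. Empirical maximization over allocations

**Proposition 3.2.** *If $1\le\nu\le2$, there are scores for which the left side of (2.3) is at most $C\sqrt{V/n}+Cn^{-\varrho}\log n$.*

*Proof.* Take $n'=\lceil n/2\rceil$ and $\varepsilon=n^{-s/(p+2(\nu-1)s)}$. The functions allowed by (A2) have metric entropy at most $Ct^{-p/s}$ at radius $t$ in the supremum norm [22, Theorem 2.7.1]. Let $\mathcal N$ be a minimal $\varepsilon$-net of them. Let $\widehat\alpha$ maximize $\sum_{i>n'}\mathbb I(A_i=a)\,\ell(\beta(X_i),Z_i)$ over $\beta\in\mathcal N$, and use the scores $\ell(\widehat\alpha(X_i),Z_i)$.

By (A3), the member of $\mathcal N$ nearest to $\alpha$ loses at most $\Lambda\varepsilon^\nu$. Since $\ell$ is Lipschitz in $t$, Dudley's bound gives
$$\mathbb E\int\{o(x)-M(\widehat\alpha(x)|x)\}\,\mu(dx)\le\Lambda\varepsilon^\nu+\frac C{\sqrt n}\int_0^1\max(t,\varepsilon)^{-p/(2s)}dt\le C\big(n^{-1/2}+n^{-\varrho}\log n\big).$$
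The integrand on the left is nonnegative. Up to a factor $\Lambda$, this therefore bounds the bias contributed by action $a$ for all rules simultaneously. Lemma 3.1, applied conditionally on $\widehat\alpha$, bounds the remaining error. $\Box$

### 3.2. An interpolation operator

From now until the end of Section 4, let $r\triangleq\nu-2>0$. Two features of the problem guide the construction.

**(a) The cost of substituting an estimate.** By (A3), evaluating the criterion at an independent estimate $\widehat\alpha$ with values in $[-1,1]$ creates a bias of order $\|\widehat\alpha-\alpha\|_{L^2}^2$. The classical rate for this quantity is $n^{-2s/(2s+p)}$ [21], whatever the value of $\nu$. To do better we must use cells so small that the noise in an estimated correction to the allocation exceeds the correction itself.

**(b) The discontinuity of the gradient.** Noise creates no bias in an expression that is affine in each of several independent unbiased estimates. A Taylor expansion would provide such an expression, but $\psi(\cdot,z)$ may be a step function. We use interpolation instead, with a mesh matched to the noise at each resolution.

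Let $\nabla_bf(t)\triangleq f(t+b)-f(t)$. For a mesh $b>0$, an anchor $c\in\mathbb R$ and $\mathbf y\in\mathbb R^J$, define
$$S_{b,c}[\mathbf y]f(t)\triangleq\sum_{k=0}^J\frac1{k!}\prod_{i=1}^k\Big(\frac{y_i-c}b-i+1\Big)\,\nabla_b^kf(t+c).\tag{3.2}$$
This is affine in each $y_i$. We write $S_{b,c}[y]$ when all coordinates equal $y$. In that case (3.2) is Newton's interpolation formula for $f(t+y)$.

**Lemma 3.3.** *Let $|y-c|\le b$ and $T=[t+c-b,\,t+c+Jb]$. Then $|S_{b,c}[y]f(t)|\le C\sup_T|f|$. If $f$ has $C^{1+r}$ norm at most $\Lambda$ on $T$, then*
$$|S_{b,c}[y]f(t)-f(t+y)|\le C\,|y-c|\,b^r.$$

*Proof.* For $k\ge1$, the coefficient of $\nabla_b^k$ has absolute value at most $|y-c|/b\le1$. This proves the first claim.

The formula is exact for polynomials of degree at most $J$. Subtracting the Taylor polynomial at $t+c$, we may therefore assume that $|f(t+c+w)|\le\Lambda|w|^{1+r}$. The term $k=0$ then vanishes, and every other term is at most $C(|y-c|/b)\,b^{1+r}$. Finally, $|f(t+y)|\le\Lambda|y-c|\,b^r$. $\Box$

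### 3.3. A multilevel algorithm

Set
$$R\triangleq2^{\lceil(\log n)^{3/4}\rceil},\qquad\zeta\triangleq2^{-\lceil(\log n)^{7/8}\rceil},\qquad N\triangleq n/R,\qquad n'\triangleq n-\lceil n/\sqrt R\,\rceil,$$
$$h_l\triangleq\zeta R^{-l},\qquad\sigma_l\triangleq(Nh_l^p)^{-1/2},\qquad b_l\triangleq\sqrt R\,\sigma_l.$$
Let $L$ be the largest integer with $b_L\le\zeta^2$. Then $1\le L\le C(\log n)^{1/4}$, $h_L^{-p}\le n$ and $h_L=n^{-1/p+o(1)}$. For all fixed $C,c>0$,
$$C^{L^2}=R^{o(1)},\qquad R^C\zeta^c\to0,\qquad\zeta^{-1}=n^{o(1)}.\tag{3.3}$$

The *cells of level $l$* are the cubes of side $h_l$ that partition $\mathcal X$. These partitions are nested. For a cell $Q$, let the vector $\phi_Q$ list a basis of the polynomials of degree at most $J$, orthonormal under the uniform distribution on $Q$ and extended by zero outside $Q$. Thus $|\phi_Q|\le C$.

A *fold* is a block of previously unused observations with indices above $n'$, whose size is an independent Poisson variable of mean $N$. For a fold $I$, write
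$$\widehat{\mathbb E}_If\triangleq\frac1N\sum_{i\in I}\mathbb I(A_i=a)f(X_i,Z_i).$$
This has mean $\int\mathbb E[f(x,Z)|x,a]\,\mu(dx)$ and variance $N^{-1}\int\mathbb E[f(x,Z)^2|x,a]\,\mu(dx)$. The parts of a fold that lie in disjoint cells are independent.

---

**A multilevel algorithm for the scores of action $a$.**

**Initialization.** Take a fold $I$. On each cell $Q$ of level $0$, let $\alpha^0$ be the smallest $t\in\zeta\mathbb Z\cap[-2,2]$ with $\widehat{\mathbb E}_I[\mathbb I(X\in Q)\psi(t,Z)]\le0$, or zero if there is none. Take another fold $I'$. For each cell $Q$ of level $l=1,\dots,L$, put
$$\widehat H_Q\triangleq\frac1{\zeta h_l^p}\,\widehat{\mathbb E}_{I'}\Big[\phi_Q(X)\phi_Q(X)^T\{\psi(\alpha^0(X),Z)-\psi(\alpha^0(X)+\zeta,Z)\}\Big].$$
With $\dagger$ denoting the pseudoinverse, define
$$K_l(x,x')\triangleq h_l^{-p}\sum_{Q\text{ of level }l}\phi_Q(x)^T\widehat H_Q^\dagger\,\phi_Q(x'),\qquad\widehat\Psi_0^1(x,z)\triangleq\psi(\alpha^0(x),z).$$

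Carry out Steps 1–3 for $l=1,\dots,L$. Steps 1 and 3 are recursive routines, and every call to them uses entirely new folds.

**Step 1 (increment).** To produce a copy of $\widehat\Delta_l$, produce a copy of $\widehat\Psi_{l-1}^1$ and take a new fold $I$, which is said to have *level $l$*. Return
$$\widehat\Delta_l(x)\triangleq\widehat{\mathbb E}_I\big[K_l(x,X)\,\widehat\Psi_{l-1}^1(X,Z)\big].$$

**Step 2 (anchor).** Let $\widetilde\Delta_l$ be the pointwise median of $2\lceil\log n\rceil+1$ copies of $\widehat\Delta_l$. Fix once and for all
$$c_l\triangleq\operatorname{sign}(\widetilde\Delta_l)\,\big(|\widetilde\Delta_l|-b_l/2\big)_+.$$

**Step 3 (gradient).** To produce a copy of $\widehat\Psi_l$, produce $J$ copies of $\widehat\Delta_j$ for each $j\le l$, and collect them in a vector $\mathbf y_j$. For $v\in[0,1]$, return
$$\widehat\Psi_l^v(x,z)\triangleq\Big\{S_{b_1,c_1}[\mathbf y_1]\cdots S_{b_{l-1},c_{l-1}}[\mathbf y_{l-1}]\;S_{b_l,vc_l}[v\mathbf y_l]\;\psi(\cdot,z)\Big\}(\alpha^0),\tag{3.4}$$
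where $\alpha^0$, $c_j$ and $\mathbf y_j$ are evaluated at $x$.

**Output.** Produce one further copy of each $\widehat\Delta_l$ and each $\widehat\Psi_l$. For $i\le n'$ with $A_i=a$, draw $v_i$ uniformly from $[0,1]$ and set
$$Y_i\triangleq\ell(\alpha^0(X_i),Z_i)+\sum_{l=1}^L\widehat\Delta_l(X_i)\,\widehat\Psi_l^{v_i}(X_i,Z_i).\tag{3.5}$$

---

A copy of $\widehat\Delta_l$ uses $(J+1)^{l-1}$ folds, so the algorithm uses $R^{o(1)}$ folds over all actions. Their total size is Poisson with mean $nR^{-1+o(1)}$. It exceeds $n-n'$ with probability at most $1/n$, in which case we set all scores to zero. In the analysis we may therefore cut the folds from an infinite independent sample.

Each copy of $\widehat\Delta_l$ is described by at most $Cn$ polynomial coefficients. An evaluation of (3.4) costs $R^{o(1)}$ operations. The total cost is thus $n^{1+o(1)}$, which is statement (a) of Theorem 2.2.

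## 4. Analysis of the Multilevel Algorithm

Let $\widehat G_l^v(x)$ be (3.4) with $\psi(\cdot,z)$ replaced by $g(\cdot|x)$. This is the average of $\widehat\Psi_l^v(x,Z)$ over the conditional distribution of $Z$. Starting from $G_0^1(x)=\widehat G_0^1(x)\triangleq g(\alpha^0(x)|x)$, define recursively
$$\Delta_l(x)\triangleq\int K_l(x,x')\,G_{l-1}^1(x')\,\mu(dx'),\qquad\alpha^l\triangleq\alpha^{l-1}+\Delta_l,$$
and let $G_l^v$ be $\widehat G_l^v$ with every copy of $\widehat\Delta_j$ replaced by $\Delta_j$. The sequence $\alpha^l$ is an inexact Newton iteration for the population problem. The algorithm never computes it.

### 4.1. Accuracy of the population iteration

Put $\varepsilon_0\triangleq\zeta^{\min(s,1)/2}$ and $r'\triangleq\min(r,1)$. By (A3), $g(\alpha(x)|x)=0$, and $\kappa(x)\triangleq-g'(\alpha(x)|x)$ lies in $[1/\Lambda,\Lambda]$. For a cell $Q$ of level $l$, the matrix
$$H_Q\triangleq h_l^{-p}\int_Q\kappa\,\phi_Q\phi_Q^T\,d\mu$$
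therefore has its eigenvalues in $[\Lambda^{-3},\Lambda^2]$.

**Lemma 4.1.** *With probability at least $1-CL/n^2$,*
$$\|\alpha^0-\alpha\|_\infty\le\varepsilon_0\quad\text{and}\quad\|\widehat H_Q-H_Q\|\le C\varepsilon_0^{r'}\ \text{ for all cells of levels }1,\dots,L.\tag{4.1}$$

*Proof.* Suppose that $|f|\le C$ and that $f$ vanishes outside a cell of level $l\le L$. Since $\sigma_l^2\le\zeta^4/R$, Bernstein's inequality for Poisson sums gives
$$\mathbb P\big(h_l^{-p}\,|\widehat{\mathbb E}_If-\mathbb E\,\widehat{\mathbb E}_If|>\zeta^2\big)\le2e^{-cR}\le n^{-3}.\tag{4.2}$$

On a cell $Q$ of level $0$, the function $\alpha$ varies by at most $C\varepsilon_0^2\le\varepsilon_0/4$. Fix $x_Q\in Q$ and put $t_\pm=\alpha(x_Q)\pm\varepsilon_0/2$. By (A3), $g(t_-|x)\ge\varepsilon_0/(4\Lambda)$ and $g(t_+|x)\le-\varepsilon_0/(4\Lambda)$ on $Q$. Outside the exceptional events in (4.2), the empirical gradient has the same signs at $t_\pm$. It is nonincreasing, so $t_-<\alpha^0\le t_++\zeta$ on $Q$. This gives the first claim.

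Next, $g'(\cdot|x)$ is $r'$-Hölder, so
$$\zeta^{-1}\{g(\alpha^0|x)-g(\alpha^0+\zeta|x)\}=\kappa(x)+O(\varepsilon_0^{r'}).$$
By (4.2), the sampling error in each entry of $\widehat H_Q$ is at most $\zeta\le\varepsilon_0^{r'}$. Each level has at most $n$ cells, and a union bound finishes the proof. $\Box$

Let $E_0$ be the event (4.1). On $E_0$ we have $|K_l|\le Ch_l^{-p}$, and $K_l(x,x')$ vanishes unless $x$ and $x'$ share a cell of level $l$. Let $E_l$ be the event that $E_{l-1}$ holds and that, for all $x$,
$$c_l(x)\text{ lies between }0\text{ and }\Delta_l(x),\qquad|c_l(x)-\Delta_l(x)|\le b_l.\tag{4.3}$$

Define the deterministic quantities
$$w_l\triangleq\varepsilon_0R^{-ls},\qquad\eta^2\triangleq w_L^2+\max_{1\le j\le L}w_j\min(w_j,b_j)\,b_j^r,\qquad\varepsilon_l\triangleq\max(w_l,\eta).$$
The last definition is consistent at $l=0$ because $\eta\le\varepsilon_0$. We have $\varepsilon_l\le\varepsilon_{l-1}\le R^s\varepsilon_l$. Checking the cases $\varepsilon_j=w_j$ and $\varepsilon_j=\eta$ separately gives
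$$\varepsilon_j\min(\varepsilon_j,b_j)\,b_j^r\le\eta^2,\qquad1\le j\le L.\tag{4.4}$$

Up to factors $n^{o(1)}$, the numbers $w_j$ and $b_j$ equal $h_j^s$ and $(nh_j^p)^{-1/2}$. The function
$$h\mapsto h^s\min\{h^s,(nh^p)^{-1/2}\}\,(nh^p)^{-r/2}$$
is a multiple of a power of $h$ on each side of $n^{-1/(2s+p)}$. Its maximum over $[n^{-1/p},1]$ is thus attained at that point or at an endpoint. Hence
$$\eta^2\le n^{o(1)}\big(n^{-\nu s/(2s+p)}+n^{-2s/p}+n^{-(1+r)/2}\big)\le n^{-\varrho+o(1)}+o(n^{-1/2}).\tag{4.5}$$

**Lemma 4.2.** *For $1\le l\le L$, the following statements hold.*

*(a) On $E_{l-1}$, $\|\alpha^l-\alpha\|_\infty\le\varepsilon_l$.*

*(b) On $E_l$, for all $x$ and $v\in[0,1]$,*
$$\big|G_l^v(x)-g(\alpha^{l-1}(x)+v\Delta_l(x)\,|\,x)\big|\le e_l\triangleq C^LR^s\sum_{j\le l}\min(\varepsilon_j,b_j)\,b_j^r,$$
*and $e_L=o(\eta)$.*

*(c) On $E_L$, for all $x$,*
$$\Big|M(\alpha^0(x)|x)+\sum_{l=1}^L\Delta_l(x)\int_0^1G_l^v(x)\,dv-o(x)\Big|\le n^{o(1)}\eta^2.$$

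*Proof.* By (4.4), $\min(\varepsilon_j,b_j)\,b_j^{r/2}\le\eta$. Also $b_j^{r/2}\le\zeta^r$. Thus $e_L\le LC^LR^s\zeta^r\eta=o(\eta)$ by (3.3). We now prove (a) and (b) by a joint induction, with $e_0=0$.

(a) Let $Q$ be a cell of level $l$. Let $T$ be a Taylor polynomial of $\alpha$ with $|\alpha-T|\le Ch_l^s$ on $Q$. Since $\alpha^{l-1}$ is a polynomial on $Q$, we can write $\alpha^{l-1}-T=\phi_Q^T\beta$ with $|\beta|\le C\varepsilon_{l-1}$. The induction hypothesis and an expansion of $g$ at $\alpha(x)$ give, on $Q$,
$$G_{l-1}^1=-\kappa\,\phi_Q^T\beta+O(\iota),\qquad\iota\triangleq h_l^s+\varepsilon_0^{r'}\varepsilon_{l-1}+e_{l-1}.$$
Together with (4.1), this yields
$$\alpha^l-\alpha=(T-\alpha)+\phi_Q^T\big(\beta-\widehat H_Q^{-1}H_Q\beta\big)+O(\iota)=O(\iota).$$
Each term of $\iota$ is $o(\varepsilon_l)$, uniformly in $l$. Indeed, $h_l^s/w_l=\zeta^s/\varepsilon_0\to0$, $\varepsilon_0^{r'}R^s\to0$ and $e_{l-1}=o(\eta)$.

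(b) By (a), $\|\Delta_j\|_\infty\le2\varepsilon_{j-1}$ for $j\le l$. Hence (4.3) gives
$$|c_j|\le2\varepsilon_0,\qquad|\Delta_j-c_j|\le\min(|\Delta_j|,b_j)\le2R^s\min(\varepsilon_j,b_j).$$
Every argument of $g(\cdot|x)$ that occurs below is therefore within $CL\varepsilon_0<1/\Lambda$ of $\alpha(x)$.

In the definition of $G_l^v$, replace the operators one at a time, from right to left, by the exact translations by $v\Delta_l,\Delta_{l-1},\dots,\Delta_1$. By Lemma 3.3, replacing the operator of level $j$ creates an error of at most $C|\Delta_j-c_j|\,b_j^r$. The operators to its left magnify this error by at most $C^{j-1}$. Summing over $j$ proves (b).

(c) We have
$$M(\alpha^l|x)-M(\alpha^{l-1}|x)=\Delta_l\int_0^1g(\alpha^{l-1}+v\Delta_l\,|\,x)\,dv.$$
Since $\varepsilon_L=\eta$, we also have $0\le o(x)-M(\alpha^L(x)|x)\le\Lambda\eta^2$. The error in (c) is thus at most $\Lambda\eta^2+\sum_l2\varepsilon_{l-1}e_l$. For $j\le l$ we have $\varepsilon_{l-1}\le R^s\varepsilon_j$, so (4.4) bounds the sum by $2L^2C^LR^{2s}\eta^2$. $\Box$

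### 4.2. Fluctuations of the random iteration

Condition on $\alpha^0$, the matrices $\widehat H_Q$ and the anchors computed so far. Expectations now refer to the folds used by new copies. Let $\mathfrak F_m$ be the $\sigma$-field generated by those folds that have level at most $m$, with $\mathfrak F_0$ trivial. For a random function $U$ on $\mathcal X$, define
$$[U]_m\triangleq\sup_x\big\|\,\mathbb E[U(x)|\mathfrak F_m]-\mathbb E\,U(x)\big\|_2,$$
where $\|\cdot\|_2$ is the root mean square. In particular, $[U]_L$ is the largest standard deviation of $U(x)$. The next lemma shows that the folds of level at most $m$ contribute noise of about $\sigma_m$, even after it has passed through all the finer levels.

**Lemma 4.3.** *For $1\le l,m\le L$ and $v\in[0,1]$, the following statements hold.*

*(a) On $E_{l-1}$, $\mathbb E\widehat\Delta_l=\Delta_l$ and $[\widehat\Delta_l]_m\le C^{l^2}\sigma_{\min(l,m)}$.*

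*(b) On $E_l$,*
$$\mathbb E\widehat G_l^v=G_l^v,\qquad[\widehat G_l^v]_m\le C^l\max_{j\le l}[\widehat\Delta_j]_m,\qquad\sup_{x,z}\|\widehat\Psi_l^v(x,z)\|_2\le C^l.$$

*Proof.* We again use a joint induction. The functions $\widehat\Psi_0^1$ and $\widehat G_0^1$ are bounded and, under the conditioning, not random.

(b) Assume (a) up to level $l$ and fix $x$. The $Jl$ coordinates $y_{ji}$ in (3.4) are independent, with means $\Delta_j(x)$. By (3.3), $C^{L^2}\sigma_j\le b_j$ for large $n$. With (4.3) this gives
$$\|y_{ji}-c_j(x)\|_2\le2b_j.\tag{4.6}$$
We use the bound in (a) only through (4.6), so the constant in (b) does not depend on the one in (a).

Expand (3.4) into $(J+1)^l$ terms indexed by $(k_1,\dots,k_l)$. Each term is a product of at most $Jl$ independent factors, each of norm at most $J+1$, times a mixed difference $\nabla_{b_1}^{k_1}\cdots\nabla_{b_l}^{k_l}$ evaluated at a nonrandom point. All nodes of these differences are within $1/\Lambda$ of $\alpha(x)$, as in Lemma 4.2. The mixed differences of $\psi(\cdot,z)$ are at most $C^l$, which proves the bound on $\widehat\Psi_l^v$.

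The function $\widehat G_l^v(x)$ is affine in each $y_{ji}$, and different copies use disjoint folds. Its mean is therefore $G_l^v(x)$. Its conditional mean given $\mathfrak F_m$ is the same function evaluated at $\bar y_{ji}\triangleq\mathbb E[y_{ji}|\mathfrak F_m]$. The variables $\bar y_{ji}$ are independent, and both they and their means satisfy (4.6).

Replace the $\bar y_{ji}$ by their means one at a time. Each replacement changes the function by $\bar y_{ji}-\Delta_j(x)$ times a coefficient that is independent of $\bar y_{ji}$. This coefficient carries a factor of at most $1/b_j$, but it involves only terms with $k_j\ge1$. In those terms the mixed difference of the Lipschitz function $g(\cdot|x)$ is at most $C^lb_j$. Hence the coefficient has norm at most $C^l$. Adding the $Jl$ changes proves (b).

(a) The copy of $\widehat\Psi_{l-1}^1$ used in Step 1 is $\mathfrak F_{l-1}$-measurable, and so
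$$\mathbb E[\widehat\Delta_l(x)|\mathfrak F_{l-1}]=\int K_l(x,x')\,\widehat G_{l-1}^1(x')\,\mu(dx').$$
This gives the mean. The conditional variance has expectation at most
$$C^{2l}N^{-1}\int K_l(x,x')^2\mu(dx')\le C^{2l+1}\sigma_l^2.$$
Since $\int|K_l(x,x')|\,\mu(dx')\le C$, Minkowski's inequality and (b) yield
$$[\widehat\Delta_l]_m\le C_1^l\Big(\sigma_l\,\mathbb I(m\ge l)+\max_{j<l}[\widehat\Delta_j]_m\Big)$$
for a constant $C_1\ge1$. The numbers $\sigma_j$ increase with $j$, so induction gives $[\widehat\Delta_l]_m\le(2C_1)^{l^2}\sigma_{\min(l,m)}$. $\Box$

**Lemma 4.4.** *The event $E_L$ has probability at least $1-1/n$.*

*Proof.* Work on $E_{l-1}$ and let $Q$ be a cell of level $l$. On $Q$, the function $\widehat\Delta_l-\Delta_l$ is a polynomial of degree at most $J$. Its squared supremum is thus at most $C$ times its mean square over $Q$. Lemma 4.3 gives
$$\mathbb E\sup_Q|\widehat\Delta_l-\Delta_l|^2\le R^{-1+o(1)}b_l^2,$$
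so the supremum exceeds $b_l/2$ with probability at most $R^{-1/2}$.

With $k=\lceil\log n\rceil$, this happens for a majority of the $2k+1$ copies in Step 2 with probability at most $2^{2k+1}R^{-(k+1)/2}\le n^{-3}$. Otherwise $|\widetilde\Delta_l-\Delta_l|\le b_l/2$ on $Q$, and soft thresholding gives (4.3) there. A union bound and Lemma 4.1 finish the proof. $\Box$

### 4.3. Comparison with the ideal scores

**Theorem 4.5.** *Let $\nu>2$. There is an event $E$ of probability at least $1-2/n$ with the following property. For every fixed measurable weight $\omega:\mathcal X\to[0,\Lambda]$ and every class $\mathcal S$ of VC dimension at most $V$,*
$$\mathbb E\Big[\mathbb I_E\sup_{S\in\mathcal S}\Big|\frac1{n'}\sum_{i\le n'}\mathbb I(A_i=a,\,X_i\in S)\,\omega(X_i)\,(Y_i-Y_i^*)\Big|\Big]\le o(1)\sqrt{V/n}+n^{-\varrho+o(1)}.$$

*Proof.* Let $E$ be the event that $E_L$ holds and that the sample suffices for all folds. As explained in Subsection 3.3, we may compute with an infinite sample. We condition on the initialization and the anchors, and we assume $E_L$.

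Given all folds, the conditional mean of the score (3.5) at $X_i=x$, $A_i=a$ is
$$\overline Y(x)\triangleq M(\alpha^0(x)|x)+\sum_{l=1}^L\widehat\Delta_l(x)\int_0^1\widehat G_l^v(x)\,dv.$$
The average in the statement equals $T_1(S)+T_2(S)+T_3(S)$. Here $T_1$ is its deviation from its conditional mean given all folds, and
$$T_2(S)\triangleq\int_S\omega\,(\overline Y-\mathbb E\overline Y)\,d\mu,\qquad T_3(S)\triangleq\int_S\omega\,(\mathbb E\overline Y-o)\,d\mu.$$

*The term $T_1$.* We have $\|\widehat\Delta_l(x)\|_2\le2\varepsilon_0+b_l\le3\varepsilon_0$. The two factors of each product in (3.5) are independent. Lemma 4.3 therefore gives $\|\mathbb I(A_i=a)(Y_i-Y_i^*)\|_2\le R^{o(1)}\varepsilon_0=o(1)$. By Lemma 3.1, $\mathbb E\sup_S|T_1(S)|=o(1)\sqrt{V/n}$.

*The term $T_3$.* By independence and Lemma 4.3, $\mathbb E\overline Y-o$ is the expression bounded in Lemma 4.2(c). By (4.5), $\sup_S|T_3(S)|\le n^{-\varrho+o(1)}+o(n^{-1/2})$.

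*The term $T_2$.* Lemmas 4.2 and 4.3 give $\|\widehat G_l^v(x)\|_2\le C\varepsilon_0$. The conditional mean of $\widehat\Delta_l\widehat G_l^v$ given $\mathfrak F_m$ is the product of the two conditional means, which are independent. Hence
$$[\widehat\Delta_l\widehat G_l^v]_m\le C\varepsilon_0[\widehat\Delta_l]_m+2\varepsilon_0[\widehat G_l^v]_m,$$
and so $[\overline Y]_m\le R^{o(1)}\varepsilon_0\sigma_m$. Write
$$\overline Y-\mathbb E\overline Y=\sum_{m=1}^LD_m,\qquad D_m\triangleq\mathbb E[\overline Y|\mathfrak F_m]-\mathbb E[\overline Y|\mathfrak F_{m-1}].$$
Martingale differences are orthogonal, so $\|D_m(x)\|_2\le[\overline Y]_m$.

Let $Q$ be a cell of level $m$. We claim that the restriction to $Q$ of a copy of $\widehat\Delta_l$ depends on the folds of level $m$ only through their observations in $Q$. For $l<m$ it does not depend on those folds at all. For $l=m$ the claim follows from the support of $K_m$. For $l>m$ it follows by induction, because (3.4) is pointwise in $x$ and $K_l$ links only points of the same cell of level $l$.

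Consequently, given $\mathfrak F_{m-1}$, the signed measures $\mathbb I_Q\,\omega D_m\,d\mu$ are independent and centered as $Q$ ranges over the cells of level $m$. Applying Lemma 3.1 conditionally, and using $\sum_Q\mu(Q)^2\le\Lambda h_m^p$, we obtain
$$\mathbb E\sup_S\Big|\int_S\omega D_m\,d\mu\Big|\le C\sqrt V\,h_m^{p/2}\,[\overline Y]_m\le R^{o(1)}\varepsilon_0\sqrt{V/N}.$$
The sum over $m$ is at most $R^{1/2+o(1)}\varepsilon_0\sqrt{V/n}$, which is $o(1)\sqrt{V/n}$ by (3.3). $\Box$

*Proof of Theorem 2.2.* Proposition 3.2 gives (2.3) for $\nu\le2$. For $\nu>2$, apply Theorem 4.5 to each action, with $\omega=1/\pi(a|\cdot)$ and the sets $\{x:d(x)=a\}$. Truncation is nonexpansive, and it limits the contribution of the exceptional events to $C/n$. The ideal scores have error at most $C\sqrt{V/n}$, so (2.3) follows. The regret of an empirical maximizer is at most $2\sup_d|\widehat{\mathcal O}^d-\mathcal O^d|$.

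Statement (a) was shown in Subsection 3.3. If $s>s_*$ and $V$ is fixed, the bound in Theorem 4.5 is $o(n^{-1/2})$. Since $n'/n\to1$, the central limit theorem gives (b). $\Box$

**Remark 4.6.** The scores (3.5) do not involve $\pi$, so they can also be used in observational studies. Let $\widehat\pi\ge1/\Lambda$ and $\widehat o_a$, with $|\widehat o_a|\le1$, be fitted on independent data. Replace the summand of (3.1) by
$$\widehat o_{d(X_i)}(X_i)+\{Y_i-\widehat o_{A_i}(X_i)\}\frac{\mathbb I(A_i=d(X_i))}{\widehat\pi(A_i|X_i)}.$$
Theorem 4.5 with $\omega=1/\widehat\pi(a|\cdot)$ allows us to replace $Y_i$ by $Y_i^*$. For $\nu>2$, the bound (2.3) then holds with the usual additional bias term $C\sum_a\|\widehat\pi(a|\cdot)-\pi(a|\cdot)\|_{L^2}\|\widehat o_a-o_a\|_{L^2}$. $\Box$

## 5. Lower Bounds

In this section $u$ is given by (2.4), $\mathcal A=\{-1,1\}$, $X$ is uniform and $\pi\equiv1/2$. We construct outcome distributions that are affine in a parameter $\theta$ while their OCE is not a polynomial in $\theta$. The data then reveal only the low moments of a prior on $\theta$, whereas the IDR-CDE also depends on the high ones.

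### 5.1. Three families of outcome distributions

Put $\gamma_0\triangleq\min(\gamma,1-\gamma)/4$. Let $W$ be an increasing bijection of $\mathbb R$ with $W(0)=0$, and let $y\ge0$. Suppose that $W(y)\le1/4$ and that $|W^{-1}-y|\le2$ on $[-1/2,1/2]$. Consider the distribution with
$$F(z)=\gamma+\gamma_0\{W^{-1}(z)-y\},\qquad|z|\le1/2,\tag{5.1}$$
which is uniform on each of the outer intervals $[-1,-1/2]$ and $[1/2,1]$. Each outer interval has mass at least $2\gamma_0$. By (2.5), the optimal allocation and the OCE are
$$\alpha=W(y),\qquad o=\mathbb E\,u(Z)+\xi\gamma_0\int_0^yW(w)\,dw.\tag{5.2}$$

Let $1/h$ be an integer and partition $\mathcal X$ into cells of side $h$. Fix a smooth function on the unit cube that takes values in $[0,1]$, vanishes near the boundary, and equals one on $[1/4,3/4]^p$. Let $\chi=\chi(x)$ be the sum of its rescalings to the cells.

Let $q(w)\triangleq(2-w)^{-2}-1/4$ on $[0,1]$, where $1/4\le q'\le2$. Extend $q$ to a smooth nondecreasing function on $\mathbb R$ whose derivative has compact support. For $\theta\in[0,1]$, we use (5.1) with one of the following choices.

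* **(I)** For $\nu\ge2$: $\tau=h^s$, $\;W(w)=w+\tau^{\nu-1}q(w/\tau)$, $\;y=\tau\theta\chi$.
* **(II)** For $\nu<2$: $\tau=h^{s(\nu-1)}$, $\;W(w)=h^sq(w/\tau)$ on $[0,\tau]$ and $W$ has slope one elsewhere, $\;y=\tau\theta\chi$.
* **(III)** For $\nu\ge2$: $\tau=1$, $\;W(w)=w/(2-\theta)$, $\;y=h^s\chi$.

For small $h$, all three satisfy the requirements preceding (5.1). Let $P_\theta(\cdot|x)$ denote the resulting distribution and $o_\theta(x)$ its OCE.

**Lemma 5.1.** *For $h$ small and $\Lambda$ large, each family has the following properties.*

*(a) Assigning any $\theta\in[0,1]$ to each pair of a cell and an action gives a member of $\mathcal P(s,\nu)$.*

*(b) $dP_\theta/dP_0=1+\theta\lambda(x,z)$, where $|\lambda|\le\tau/2$ and $\int\lambda(x,z)P_0(dz|x)=0$.*

*(c) The function $o_\theta(x)$ is a polynomial in $\theta$ of degree at most two, plus*
$$\frac{\xi\gamma_0h^{s\nu}}{2-\theta\chi}\ \text{ in (I) and (II)},\qquad\frac{\xi\gamma_0h^{2s}\chi^2}{2(2-\theta)}\ \text{ in (III)}.$$

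*Proof.* (a) By (5.2), the three allocations are
$$h^s\{\theta\chi+\tau^{\nu-2}q(\theta\chi)\},\qquad h^sq(\theta\chi),\qquad h^s\chi/(2-\theta).$$
Each vanishes near the cell boundaries, and its derivatives of order $k$ are $O(h^{s-k})$. This gives (A2). In view of (2.5), condition (A3) follows if $W^{-1}$ has slopes bounded below and, when $\nu>1$, bounded $C^{\nu-1}$ norm on $[-1/2,1/2]$. This is clear in (III).

In (I), $1\le W'\le C$, and the $k$th derivative of $\tau^{\nu-1}q(w/\tau)$ is $O(\tau^{\nu-1-k})$. Considering increments shorter and longer than $\tau$ shows that $W$ has bounded $C^{\nu-1}$ norm on $[-1/2,1/2]$. The formulas for the derivatives of an inverse function transfer this bound to $W^{-1}$.

In (II), $\tau\ge h^s$, so the slopes of $W^{-1}$ are at least $1/2$. Its increment over an interval of length $t\le1$ is at most $t+\min(\tau,4\tau t/h^s)\le5t^{\nu-1}$.

(b) In (I) and (II), the parameter only moves mass $\gamma_0\tau\theta\chi$ from one outer interval to the other. In (III), it multiplies the inner density by $1-\theta/2$ and adds mass $\gamma_0\theta/2$ to each outer interval. The claim follows because the outer masses are at least $2\gamma_0$.

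(c) By (b), $\mathbb E\,u(Z)$ is affine in $\theta$. Now use (5.2) and the identity $\int_0^wq=(2-w)^{-1}-1/2-w/4$ for $w\in[0,1]$. $\Box$

### 5.2. Two indistinguishable priors

Let $m\triangleq\lceil\sqrt{\log n}\,\rceil\ge3$. Let $\Pi_+$ put mass $2^{1-m}\binom mk$ at $k/m$ for each $k\in\{0,\dots,m\}$ with $m-k$ even. Let $\Pi_-$ do the same for $m-k$ odd. For smooth $f$, the mean value theorem for finite differences gives
$$\int f\,d(\Pi_+-\Pi_-)=2^{1-m}\,\nabla_{1/m}^mf(0)=2^{1-m}m^{-m}f^{(m)}(\theta^*)\tag{5.3}$$
for some $\theta^*\in[0,1]$. In particular, the two priors have the same moments of order less than $m$.

Let $h$ be the largest reciprocal of an integer for which
$$nh^p\tau^2\le e^{-6m}.\tag{5.4}$$
Then $h^{-p}\le n^2$ for large $n$. Under the hypothesis $\mathcal H_+$, the parameters of action $1$ are drawn from $\Pi_+$ and those of action $-1$ from $\Pi_-$, independently over cells and actions. Under $\mathcal H_-$ the two priors are exchanged.

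**Lemma 5.2.** *The distributions of the sample under $\mathcal H_+$ and $\mathcal H_-$ are within total variation distance $1/n$.*

*Proof.* The covariates and actions have the same distribution under both hypotheses, so we condition on them. The outcomes then split into $2h^{-p}$ independent groups, one for each cell and action.

Consider a group of size $n_0$. Relative to the product of the distributions $P_0(\cdot|X_i)$, its two mixture densities differ, up to sign, by
$$\sum_{|B|\ge m}\Big(\int\theta^{|B|}\,d(\Pi_+-\Pi_-)\Big)\prod_{i\in B}\lambda(X_i,Z_i),$$
where $B$ ranges over subsets of the group. The products are orthogonal by Lemma 5.1(b), and the coefficients have absolute value at most one. The squared $L^2$ norm is therefore at most $\sum_{k\ge m}\binom{n_0}k\tau^{2k}$.

Since $\mathbb E\binom{n_0}k\le(nh^p)^k/k!$, condition (5.4) bounds the expectation of this sum by $e^{-6m^2}\le n^{-6}$. Each group thus contributes at most $n^{-3}/2$ to the expected total variation distance. Summing over the groups proves the lemma. $\Box$

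*Proof of Theorem 2.3.* Suppose first that $\varrho<1/2$. Put
$$D(x)\triangleq\int o_\theta(x)\,d(\Pi_+-\Pi_-)(\theta),\qquad\delta\triangleq\int_{\mathcal X}D(x)\,dx.$$
The $m$th derivative of $\theta\mapsto(2-\theta\chi)^{-1}$ is at least $m!\,\chi^m2^{-m-1}$. Moreover, $m!\ge(m/e)^m$, and $\chi=1$ on a set of volume at least $2^{-p}$. Lemma 5.1(c) and (5.3) therefore give
$$\delta\ge c(4e)^{-m}h^{s\nu}\ \text{ in (I) and (II)},\qquad\delta\ge c(4e)^{-m}h^{2s}\ \text{ in (III)}.$$
By (5.4), $h$ is within a factor $e^{Cm}$ of
$$n^{-1/(p+2s)},\qquad n^{-1/(p+2(\nu-1)s)},\qquad n^{-1/p}$$
in the three families, respectively. Choosing the family that corresponds to (2.1), we obtain $\delta\ge c\,n^{-\varrho}e^{-C\sqrt{\log n}}$.

Under $\mathcal H_\pm$, the prior mean of $\mathcal O^d$ is
$$\bar o\pm\frac12\int d(x)D(x)\,dx,$$
where $\bar o$ depends neither on $d$ nor on the hypothesis. By Lemma 5.1(b), $|o_\theta-o_0|\le C\tau$. Apply Lemma 3.1, for each action, to the independent measures $(o_\theta-o_0)\mathbb I_Q\,dx$. It shows that the expected largest deviation of $\mathcal O^d$ from its prior mean, over $d\in\mathcal D$, is at most
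$$C\sqrt V\,\tau h^{p/2}\le C\sqrt{V/n}=o(\delta).$$
With prior probability $1-o(1)$, all these deviations are thus at most $\delta/8$.

On this event, $\mathcal O^1$ is within $\delta/8$ of $\bar o\pm\delta/2$. If $|\widehat T-\mathcal O^1|<\delta/4$, then the sign of $\widehat T-\bar o$ identifies the hypothesis. On the same event, comparison with the constant rule $\pm1$ gives
$$\mathrm{Reg}(\widehat d\,)\ge\frac\delta4\mp\frac12\int\widehat d(x)D(x)\,dx\quad\text{under }\mathcal H_\pm.$$
If $\mathrm{Reg}(\widehat d\,)<\delta/4$, then the sign of $\int\widehat dD$ identifies the hypothesis.

By Lemma 5.2, the two error probabilities of any test add up to at least $1-1/n$. Hence each of the two losses is at least $\delta/4$ with probability $1/2-o(1)$ under one of the hypotheses. Both losses are nonnegative, so both minimax risks are at least $c\delta$.

It remains to prove the bound $c\,n^{-1/2}$ for every value of $\varrho$. Use (III) with $y=0$, so that $\alpha\equiv0$. Direct calculation gives $o_\theta=o_0-\xi\gamma_0\theta/4$. Under $\mathcal H_\pm$, give action $\pm1$ the parameter $0$ and the other action the parameter $n^{-1/2}$, for all $x$.

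The likelihood ratio of one observation is within $n^{-1/2}$ of one. The Kullback–Leibler divergence between the two samples is therefore at most one, and by Pinsker's inequality the errors of any test add up to at least $1-1/\sqrt2$. The preceding reduction applies with $D\equiv\delta=\xi\gamma_0/(4\sqrt n)$. $\Box$

**Remark 5.3.** The two terms in (2.1) for $\nu\ge2$ have different origins. In family (I), the entire conditional distribution function is $s$-smooth in $x$, and the difficulty comes from its limited smoothness in the outcome. In family (III), the density is constant near the quantile, and the difficulty comes from its irregular height across patients. This explains why the term $n^{-2s/p}$ persists when the covariate distribution is known. $\Box$

Our results determine the exponent but not the subpolynomial factors, and they do not decide whether the root-$n$ rate is attainable at $s=s_*$. The tuning in Subsection 3.3 was chosen for the asymptotic analysis, and its finite-sample performance has not been studied.
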